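# Sublinear Optimal Value Estimation in Linear MDPs: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear contextual bandit, the optimal value can be estimated from fewer samples than the feature dimension $d$, even though no good policy can be learned from them. However, existing results cover only a single decision, and they require Gaussian contexts or known context moments. In the latter case they pay a factor $2^{O(1/\epsilon)}$ for accuracy $\epsilon$, which was conjectured to be unavoidable. In this work, we refute this conjecture and extend sublinear estimation to reinforcement learning. For bandits with known moments, we show that the sample complexity is $\Theta(\sqrt d/\epsilon^2)$. For linear MDPs with a fixed horizon and number of actions, and well-conditioned tabular, sub-exponential or whitened features, we show that $\mathrm{poly}(1/\epsilon)\,d^{1-\epsilon/\mathrm{polylog}(1/\epsilon)}$ off-policy episodes suffice. The dynamics and the state distributions are unknown. We also prove a lower bound of order $\epsilon\, d^{1-O(\epsilon)}$, so the saving in the exponent is optimal up to logarithmic factors.

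## 1 Introduction

Before investing in a reinforcement learning system, we often want to know how well the best policy could perform. This optimal value indicates whether the chosen features and actions are adequate, and estimates of it are used in model selection [13]. With $d$ linear features, learning a near-optimal policy takes $\Omega(d)$ samples. The optimal value is only one number, and it can be much cheaper. For contextual bandits with Gaussian contexts of known covariance, [11] estimated it to accuracy $\epsilon$ from $\tilde O(\sqrt d/\epsilon^2)$ samples.

Much less is known outside that model. The work [12] treated sub-Gaussian contexts whose moments are known up to order $O(1/\epsilon)$, and obtained the sample complexity $2^{O(1/\epsilon)}\sqrt d$. Its authors conjectured that the exponential factor cannot be improved. Both results also concern only one decision. In a Markov decision process (MDP), the distributions of later states depend on unknown dynamics, so their moments are unavailable. Moreover, each maximization over actions is applied to the outcome of later maximizations, none of which can be learned from $o(d)$ samples. This leads to **the goal of this paper:** to determine how many samples optimal value estimation requires, both in bandits and in MDPs.

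### 1.1 Our Contributions

In this summary, the horizon $H$, the number of actions $K$ and the regularity constants are fixed.

For contextual bandits with known moments, we give an estimator with sample complexity $O(\sqrt d/\epsilon^2)$, which is optimal up to a constant factor. It applies in the setting of [12] and therefore refutes their conjecture. Its dependence on $K$ is polynomial rather than exponential.

For linear MDPs, we give an estimator that uses
$$\mathrm{poly}(1/\epsilon)\cdot d^{\,1-c\epsilon/\log^{2H+1}(2/\epsilon)}$$
episodes of an unknown behavior policy. To our knowledge, this is the first bound sublinear in $d$ for the optimal value of an MDP observed through trajectories. It covers tabular MDPs with near-uniform visitation, in which most states then never appear in the data. It also extends to a single trajectory of a discounted MDP.

We complement this result with two lower bounds. First, order $\epsilon\,d^{1-C\epsilon}$ episodes are necessary, even with sub-Gaussian features, known covariance and adaptively chosen actions. Hence the $\sqrt d$ rate does not extend to MDPs. Second, the saving in the exponent must decay exponentially in $H$, as it does in our upper bound.

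The main technical step is to approximate the optimal value by a polynomial of low degree in the rewards and transitions. Replacing each maximum by a polynomial of degree $1/\epsilon$ gives total degree $\epsilon^{-H}$. We instead write the next value function as a coarse approximation plus successively finer corrections, and we treat the corrections as separate variables. The $i$-th correction has degree about $2^i$ but magnitude about $2^{-i}$, so degree about $2^{-i}/\epsilon$ suffices in that variable. The total degree is then $\tilde O(1/\epsilon)$ for every fixed horizon.

### 1.2 Related Work

**Estimation without learning:** The residual variance of Gaussian linear regression can be estimated from $O(\sqrt d)$ samples [5]. With unknown covariance, [10] obtained exponents of $d$ that approach one as $\epsilon\to0$, using unbiased estimates of polynomials in the covariance. The closest works to ours are [11, 12], discussed above. Our bandit estimator has the same form as that of [12], with a different polynomial and variance analysis. Combining polynomial approximation, unbiased estimation and moment matching goes back to [14, 3].

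**Reinforcement learning with linear features:** Algorithms for linear MDPs [7, 20] estimate a weight vector at each step, which takes at least order $d$ samples. Sparse sampling [9] avoids any dependence on $d$, but it needs a simulator that can be reset to visited states.

**Telescoping corrections:** Writing a quantity as a reference value plus small differences underlies variance reduction [8, 17] and multilevel Monte Carlo [6], including its version for Bellman equations [1]. Those methods spend fewer samples on smaller differences. We give smaller differences a lower polynomial degree.

## 2 Preliminaries: Optimal Value Estimation with Linear Features

### 2.1 Off-Policy Estimation of the Optimal Value

An episodic MDP has a horizon $H$, a state space $\mathcal S$, $K\ge2$ actions and an initial distribution $\nu_1$. At step $h$, action $a$ in state $s$ yields a reward $R_h\in[0,1]$ with mean $r_h(s,a)$, and a next state drawn from $P_h(\cdot|s,a)$. We write $(P_hf)(s,a)=\int f(s')P_h(ds'|s,a)$. The optimal value $v^*$ is defined by
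$$V^*_{H+1}=0,\qquad V_h^*(s)=\max_a\,(r_h+P_hV^*_{h+1})(s,a),\qquad v^*=\mathbb E_{s\sim\nu_1}V_1^*(s).$$

We observe $n$ independent episodes of a Markov behavior policy $\pi_b$. Let $\nu_h$ and $\mu_h$ be the laws of $s_h$ and $(s_h,a_h)$ under this policy. At each visited state, the learner sees the features of all actions, the action taken and its reward. It need not know $\mathcal S$, $\nu_1$, $P_h$ or $\pi_b$.

Throughout, $\epsilon\in(0,1/2]$. An estimator $\hat v$ is *$\epsilon$-accurate* if $|\hat v-v^*|\le\epsilon$ with probability at least $9/10$.

### 2.2 Linear Function Approximation

Let $\phi_h(s,a)\in\mathbb R^{d_h}$ be the features, with $d_h\le d$, and let $\Sigma_h=\mathbb E_{\mu_h}[\phi_h\phi_h^\top]$. Our MDP result uses the following assumptions, with known constants $\kappa,\rho,\tau\ge1$.

**Assumption 2.1** (Linear MDP). The function $r_h$, and the function $P_hf$ for every bounded measurable $f$, are linear in $\phi_h$.

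**Assumption 2.2** (Coverage). At every step, $\|\phi_h\|^2\le d$, $\ \kappa^{-1}I\preceq\Sigma_h\preceq I$, and $\pi_b(a|s)\ge1/\rho$ for all $s,a$.

**Assumption 2.3** (Features). At every step, at least one of the following holds.

1. *Sub-exponential:* $\|\phi_h^\top v\|_{L^p(\mu_h)}\le\tau p\,\|\phi_h^\top v\|_{L^2(\mu_h)}$ for all $v$ and all $p\ge2$.
2. *Tabular:* each $\phi_h(s,a)$ has at most one nonzero coordinate.
3. *Whitened:* $\Sigma_h$ is a multiple of the identity.

The covariance is unknown in the first two cases. The third covers arbitrary features with known covariance, after replacing $\phi_h$ by $(\kappa\Sigma_h)^{-1/2}\phi_h$.

Policy learning needs $\Omega(d)$ episodes under these assumptions. For example, take $H=1$, two actions and $d/2$ equally likely states. In each state, give reward one to a uniformly random action and zero to the other. Any policy learned from $d/4$ episodes then loses at least $1/4$ in expectation.

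## 3 Value Estimation for Contextual Bandits

In this section $H=1$, actions are drawn uniformly, and we drop the index $h$. Rewards may be unbounded. The following assumption replaces those of Section 2.2.

**Assumption 3.1** (Sub-Gaussian bandit). We have $\mathbb E[R|s,a]=\phi(s,a)^\top\theta$ with $\|\theta\|\le1$, and $\mathbb E R^4\le\tau^4$. For all $a,v$ and $p\ge2$, we have $\|\phi(\cdot,a)^\top v\|_{L^p(\nu)}\le\tau\sqrt p\,\|v\|$. The matrix $\Sigma\succeq\kappa^{-1}I$ is known.

### 3.1 Algorithm Design

Let $Z_1,\dots,Z_K$ be independent with density $\chi(u)\propto(\sin(u/4)/u)^4$. Set $\omega=9\sqrt K/\epsilon$ and define the smoothed maximum
$$g_0(z)=\mathbb E\max_a\,(z_a+Z_a/\omega).$$
Let $g$ be its Taylor polynomial of degree $t$ at zero, and define
$$f(v)=\mathbb E_{s\sim\nu}\,g\big((\phi(s,a)^\top v)_{a\le K}\big).$$
The polynomial $f$ is determined by the joint moments of the features up to order $t$.

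> **Algorithm 1: Value estimation with known moments**
>
> Compute $\psi_i=\Sigma^{-1}\phi(s_i,a_i)R_i$ for $i=1,\dots,n$, and output
> $$\hat v=\sum_{j=0}^t\frac1{j!}\binom nj^{-1}\sum_{i_1<\dots<i_j}\nabla^jf(0)[\psi_{i_1},\dots,\psi_{i_j}].$$

### 3.2 Non-Asymptotic Analysis

**Theorem 3.2.** *Let Assumption 3.1 hold and take $t=2\lceil2e^2\omega^2K^2\tau^2\rceil$. If $|\phi^\top\theta|\le1$ everywhere, one may instead take $t=2\lceil e\omega K\rceil$. Algorithm 1 is $\epsilon$-accurate whenever*
$$n\ge C\kappa^2\tau^6K^3\sqrt d/\epsilon^2.$$
*Conversely, for $\epsilon\le1/6$, every $\epsilon$-accurate estimator needs $c\sqrt d/\epsilon^2$ samples, already for $K=2$ and standard Gaussian contexts. Here $c,C>0$ are absolute constants.*

After rescaling the features, the setting of [12] falls under the bounded case, in which we also use only moments of order $O(1/\epsilon)$. Their exponential factor comes from bounding every coefficient by the largest one. We instead express the variance through the derivatives of $f$ at the true parameter. The lower bound is essentially that of [11], and we include a short proof for completeness.

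## 4 Value Estimation for Linear MDPs

### 4.1 Algorithm Design

**Bellman polynomials.** We define formal expressions by backward induction on $h$.

- An *atom* of step $h$ is the symbol $r_h$, or an expression $P_hF$ where $F$ is a monomial of step $h+1$.
- A *monomial* of step $h$ is a finite product of factors $q(\cdot,a)$, where each $q$ is an atom of step $h$ and each $a$ is a fixed action. The empty product is $1$, and it is the only monomial of step $H+1$.
- A *Bellman polynomial* is a finite sum $\sum_Fc_FF$ of monomials of one step, with real coefficients.

The *size* of a monomial is its total number of symbols $r$ and $P$. The *degree* of a polynomial is the largest size of its monomials, and its *weight* is $\sum_F|c_F|$. We extend $P_h$ to polynomials by linearity. In any given MDP, a Bellman polynomial evaluates to a function of the state.

**Approximation by successive corrections.** Fix $\lambda\in(0,1/2]$. For $\ell\ge1$ and $0\le i\le\ell+1$, let
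$$k_{\ell,i}=\big\lceil36K\lambda^{-1}2^{(1+\lambda)(\ell+1-i)}\big\rceil,\qquad g_\ell(x)=\mathrm{clip}_{[0,1]}\max_a\sum_{i=0}^{\ell+1}3\cdot2^{-i}x_{i,a}.$$
Lemma F.1 gives a polynomial $G_\ell$ of degree at most $k_{\ell,i}$ in $x_{i,a}$ that is within $2^{-\ell-1}$ of $g_\ell$ on the cube $[-1,1]^{K(\ell+2)}$.

Set $U_{H+1,\ell}=U_{h,0}=0$. For $i,\ell\ge1$, define
$$X_{h,0}=\frac{r_h}{3H},\qquad X_{h,i}=\frac{2^i}3P_h(U_{h+1,i}-U_{h+1,i-1}),\qquad U_{h,\ell}=G_\ell\big((X_{h,i}(\cdot,a))_{i,a}\big).\tag{1}$$
The degree of $U_{h,\ell}$ is at most $D_{h,\ell}$, where $D_{H+1,\ell}=D_{h,0}=0$ and
$$D_{h,\ell}=K\sum_{i=0}^{\ell+1}k_{\ell,i}(1+D_{h+1,i}).\tag{2}$$
The parameters of the algorithm are
$$L=\lceil\log_2(4H/\epsilon)\rceil,\quad D=D_{1,L},\quad\Gamma=\tau\rho D,\quad J=\lceil8\kappa H\ln\Gamma\rceil,\quad\alpha=\frac1{2^{H+1}JD}.$$

**Estimating one symbol.** The routine BACKUP takes a step $h$, blocks $B_1,\dots,B_J$ of $m$ episodes each, and a target $y$ that is a function of the transition at step $h$. Starting from $w_0=0$, it computes
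$$w_j=w_{j-1}+\frac1m\sum_{i\in B_j}\phi_i\,(y_i-\phi_i^\top w_{j-1}),$$
where $\phi_i$ and $y_i$ are the step-$h$ feature and target of episode $i$. It returns the function $\phi_h^\top w_J$. This is a mini-batch form of the auxiliary least-mean-squares recursion in gradient TD methods [18]. For $m\ll d$ its output is very noisy, but its expectation is accurate.

> **Algorithm 2: Value estimation from off-policy episodes**
>
> 1. If $d^\alpha<\Gamma^8$, return the fitted value iteration estimate of Lemma F.2.
> 2. Otherwise, draw blocks $B_0,\dots,B_{JD}$ of $m=\lceil\Gamma^8d^{1-\alpha}\rceil$ episodes each, and expand $U_{1,L}=\sum_Fc_FF$.
> 3. For each monomial $F$, assign disjoint groups of $J$ blocks from $B_1,\dots,B_{JD}$ to its symbols. Different monomials may share blocks.
> 4. Build $\hat F$ from the inside out. Replace each $r_h$ by BACKUP with target $R_h$, and each $P_hF'$ by BACKUP with target $\hat F'(s_{h+1})$.
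> 5. Output $\hat v=\frac Hm\sum_{i\in B_0}\sum_Fc_F\hat F(s_{1,i})$, where $s_{1,i}$ is the initial state of episode $i$.

### 4.2 Non-Asymptotic Analysis

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold. Algorithm 2 satisfies $|\hat v-v^*|\le\epsilon$ with probability at least $15/16$. It uses at most $\kappa^2\rho^H\Gamma^{15}d^{1-\alpha}$ episodes, and*
$$D\le(300K^2/\lambda^2)^H(8H/\epsilon)^{1+2\lambda}.\tag{3}$$
*In particular, take $\lambda=1/\ln(8H/\epsilon)$. The sample complexity is then at most*
$$\mathrm{poly}(1/\epsilon)\cdot d^{\,1-c\epsilon/\log^{2H+1}(2/\epsilon)},$$
*where $c>0$ and the polynomial depend only on $H,K,\kappa,\rho,\tau$.*

For every fixed accuracy, estimating $v^*$ is therefore polynomially cheaper than learning a policy. We have not optimized the prefactor. The gain appears only when $\log d$ is at least of order $1/\epsilon$, up to logarithmic factors. Theorem 5.1 shows that this restriction is inherent.

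The choice $\lambda=1/2$ gives a result for discounted problems.

**Corollary 4.2.** *Consider a time-homogeneous MDP with discount factor $\gamma<1$ and optimal value function $V^*$. Suppose that the behavior chain is uniformly geometrically ergodic, and that Assumptions 2.1–2.3 hold under its stationary law $\nu$. Then $\mathbb E_\nu V^*$ has an $\epsilon$-accurate estimator that uses one trajectory of length*
$$\mathrm{poly}(1/\epsilon)\,d^{1-\epsilon^C}\log(2d).$$
*Here $C$ and the polynomial depend only on $\gamma,K,\kappa,\rho,\tau$ and the mixing constants.*

## 5 Lower Bounds

The following bounds hold even if the learner chooses its actions adaptively.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) Let $\epsilon\le c$ and $d\ge C$. There is a family of problems with $H=1$, $K=2$, sub-Gaussian features and a common known covariance, satisfying Assumptions 2.1–2.3 with absolute constants, on which every $\epsilon$-accurate estimator needs*
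$$n\ge c\,\epsilon\,d^{1-C\epsilon}.$$

*(b) Let $d\ge CK^H$. There is a family of tabular MDPs with known transitions, $\kappa=1$ and $\rho=K$, on which every $\frac15$-accurate estimator needs*
$$n\ge c\,\lfloor d/K^H\rfloor^{\,1-CK^{-H/2}}.$$

Part (a) shows that Theorem 3.2 needs knowledge of the contexts beyond their covariance. By prefixing steps with one state, zero reward and feature $1$, it also applies to every $H\ge2$ with a known initial state. Thus one unknown transition already rules out the $\sqrt d$ rate. Part (b) should be compared with Theorem 4.1 at $\lambda=1/2$, which gives $\alpha=K^{-O(H)}$ on this family.

## 6 Conclusion

We determined the sample complexity of optimal value estimation in linear bandits with known moments. We also showed that the optimal value of a well-conditioned linear MDP can be estimated from polynomially fewer episodes than features. For a fixed horizon and number of actions, the best exponent of $d$ is $1-\tilde\Theta(\epsilon)$. The logarithmic factors in this exponent and the best polynomial prefactor remain open.

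# Appendix

## A Additional Notations and List of Constants

**Classical facts.** We use three results from approximation theory [16, 19].

- *Jackson's theorem.* For each $k\ge1$, there is a positive linear operator from $C[-1,1]$ to polynomials of degree at most $k$ that preserves constants and has uniform error at most $6b/k$ on $b$-Lipschitz functions.
- *Markov's inequality.* A polynomial $p$ of degree at most $k$ satisfies $\|p'\|_\infty\le k^2\|p\|_\infty$ on $[-1,1]$.
- *Bernstein's inequality.* An integrable function $\chi$ with Fourier transform supported in $[-1,1]$ satisfies $\|\chi^{(j)}\|_{L^1}\le\|\chi\|_{L^1}$ for all $j$.

**Norms.** We write $\|\cdot\|_p$ for the $L^p$ norm under $\nu_h$ or $\mu_h$, as appropriate. Jensen's inequality and Assumption 2.2 give
$$\|P_hf\|_p\le\|f\|_p,\qquad\|q(\cdot,a)\|_p\le\rho^{1/p}\|q\|_p.\tag{4}$$
Assumption 2.3 is used only through the inequality
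$$\|\phi_h^\top(I-\Sigma_h)^jv\|_p\le\tau p\,e^{-j/\kappa}\|\phi_h^\top v\|_p\qquad(p\ge2,\ j\ge1).\tag{5}$$
In the sub-exponential case, pass to the $L^2$ norm and use that $I-\Sigma_h$ commutes with $\Sigma_h$. In the other two cases, $|\phi_h^\top(I-\Sigma_h)^jv|\le e^{-j/\kappa}|\phi_h^\top v|$ holds pointwise.

**The expected backup.** For a fixed target with conditional mean $\phi_h^\top\theta$, BACKUP has expectation $\phi_h^\top(I-(I-\Sigma_h)^J)\theta$. We call this function $\tilde r_h$ for the target $R_h$, and $\tilde P_hf$ for the target $f(s_{h+1})$. Thus $\tilde P_h$ is a linear integral operator. By (4) and (5),
$$\|\tilde r_h-r_h\|_p\le\tau p\,e^{-J/\kappa},\qquad\|\tilde P_hf-P_hf\|_p\le\tau p\,e^{-J/\kappa}\|f\|_p.\tag{6}$$
A tilde over a formal expression denotes its evaluation with $\tilde r_h,\tilde P_h$ in place of $r_h,P_h$.

**Random functions.** For a random function $f$, define
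$$[f](x)=(\mathbb Ef(x)^2)^{1/2},\quad N_p(f)=\|[f]\|_p,\quad c_f(x,x')=\mathrm{Cov}(f(x),f(x')),\quad S(f)=\|c_f\|_2.$$
Norms of $c_f$ are taken with $x,x'$ independent. All functions produced by Algorithm 2 are deterministically bounded, so expectations and integrals can be exchanged.

**Constants.** The polynomial $U_{1,L}$ involves $U_{h,\ell}$ only for $\ell\le L+h-1$. By (2), $D_{h,\ell}$ is nondecreasing in $\ell$, and $D_{h,\ell}\ge D_{h+1,\ell+1}$ for $\ell\ge1$. Hence
$$D\ge D_{H,L+H-1}=K\sum_ik_{L+H-1,i}\ge288\cdot2^{L+H}\ge2304H/\epsilon.\tag{7}$$
In particular, every $G_\ell$ that we use has at most $D$ variables and total degree at most $D$.

## B Proof of Theorem 3.2

**Derivatives and bias.** The density $\chi$ has second moment $12$, so $|g_0(z)-\max_az_a|\le\sqrt{12K}/\omega$. Every partial derivative of $g_0$ of order $j\ge1$ is bounded by $\omega^{j-1}$. To see this, place one derivative on the maximum and the others on the convolution kernel, and apply Bernstein's inequality.

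For a partial derivative $\partial$ of order $0\le j\le t$, Taylor's theorem now gives
$$|\partial(g-g_0)(z)|\le\omega^{j-1}\frac{(\omega\|z\|_1)^{t+1-j}}{(t+1-j)!},\tag{8}$$
where $\|z\|_1=\sum_a|z_a|$. Let $z(s)=(\phi(s,a)^\top\theta)_a$, and let $T_i$ be the $L^2(\nu)$ norm of $(\omega\|z(s)\|_1)^i/i!$. Assumption 3.1 and $i!\ge(i/e)^i$ give
$$T_i\le(2e^2\omega^2K^2\tau^2/i)^{i/2}.$$
In the bounded case we also have $T_i\le(\omega K)^i/i!$. For either choice of $t$, it follows that $T_i\le1$ when $i\ge t/2$, and that $T_i\le2^{t/2}$ for all $i$.

Taking $j=0$ in (8), we obtain
$$|f(\theta)-v^*|\le(\sqrt{12K}+1)/\omega\le\epsilon/2.$$
For $1\le j\le t$, let $M_j(s)$ be the largest absolute value of a partial derivative of $g$ of order $j$ at $z(s)$. Treating $j\le t/2$ and $j>t/2$ separately gives
$$\|M_j\|_2\le\omega^{j-1}(1+T_{t+1-j})\le2\omega^{-1}(2\omega)^j.$$

Let $s,s'$ be independent and put $W=\sum_{a,b}|\phi(s,a)^\top\phi(s',b)|$. Minkowski's inequality over coordinates bounds the $L^{2j}$ norm of $\|\phi(s',b)\|$ by $\tau\sqrt{2jd}$. Conditioning on $s'$ then gives $\|W\|_{2j}\le2jK^2\tau^2\sqrt d$. Expanding the Frobenius norm and applying Cauchy–Schwarz, we obtain
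$$\|\nabla^jf(\theta)\|_F^2\le\mathbb E[M_j(s)M_j(s')W^j]\le4\omega^{-2}\big(8j\omega^2K^2\tau^2\sqrt d\big)^j.\tag{9}$$

**Variance.** The vectors $\xi_i=\psi_i-\theta$ are independent and centered. By Cauchy–Schwarz, their covariance is at most $\sigma^2I$ with $\sigma^2=4\kappa^2\tau^4$.

For $n\ge t$, there is exactly one function of $(\psi_1,\dots,\psi_n)$ that is symmetric, affine in each argument, and equal to $f$ on the diagonal. Uniqueness holds because a symmetric multilinear form is determined by its diagonal. Both $\hat v$ and the right side below have these properties, so
$$\hat v=f(\theta)+\sum_{j=1}^t\frac1{j!}\binom nj^{-1}\sum_{i_1<\dots<i_j}\nabla^jf(\theta)[\xi_{i_1},\dots,\xi_{i_j}].$$
The summands are centered and pairwise orthogonal. Using (9), $\binom nj\ge(n/j)^j$ and $j!\ge(j/e)^j$, we get
$$\mathrm{Var}(\hat v)\le\sum_{j=1}^t\frac{\sigma^{2j}\|\nabla^jf(\theta)\|_F^2}{(j!)^2\binom nj}\le\frac4{\omega^2}\sum_{j\ge1}\Big(\frac{8e^2\sigma^2\omega^2K^2\tau^2\sqrt d}n\Big)^j.$$
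Suppose $n\ge16e^2\sigma^2\omega^2K^2\tau^2\sqrt d$. Then $n\ge t$ and $\mathrm{Var}(\hat v)\le4/\omega^2\le2\epsilon^2/81$. By Chebyshev's inequality, $|\hat v-f(\theta)|>\epsilon/2$ has probability at most $8/81<1/10$.

**Lower bound.** Let $s\sim N(0,I)$ and $\phi(s,a)=as$ for $a=\pm1$. Let $R=ay$, where $y|s\sim N(\theta^\top s,1-\|\theta\|^2)$. Either action reveals $(s,y)$, and $v^*=\|\theta\|\sqrt{2/\pi}$.

Compare $\theta=0$ with $\theta$ uniform on $\{\pm3\epsilon/\sqrt d\}^d$. The optimal values differ by more than $2\epsilon$. By Mehler's formula, the one-sample likelihood ratios of $\theta$ and $\theta'$ against zero have inner product $(1-\theta^\top\theta')^{-1}$. The chi-square divergence of the mixture is therefore at most $\mathbb E e^{2n|\theta^\top\theta'|}-1$, for independent $\theta,\theta'$. Since $\theta^\top\theta'$ is sub-Gaussian with parameter $9\epsilon^2/\sqrt d$, this is at most $1/4$ when $n\le c\sqrt d/\epsilon^2$. No test then succeeds with probability $9/10$ under both hypotheses. ∎

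## C Proof of Theorem 4.1

**Proof sketch.** There are four steps.

1. Show that $HU_{1,L}$ approximates $V_1^*$, and bound its degree and weight (Lemma E.1).
2. Show that replacing exact backups by expected backups changes its value little (Lemma E.2).
3. Show that one backup has controlled magnitude and small covariance between independent points (Lemma E.3).
4. Extend these two bounds to monomials (Lemma E.4). Averaging over initial states then removes the noise.

Inequality (3) is part of Lemma E.1. First suppose that $d^\alpha\ge\Gamma^8$. Then $u=d/m$ satisfies $1\le u\le d^\alpha/\Gamma^8$.

Distinct symbols of a monomial use independent blocks. Induction on the monomial therefore gives $\mathbb E\hat F=\tilde F$, and so $\mathbb E\hat v=H\,\mathbb E_{\nu_1}\tilde U_{1,L}$. By Lemmas E.1 and E.2 and inequality (7),
$$|\mathbb E\hat v-v^*|\le H2^{-L}+H/\Gamma\le\epsilon/2.$$

Let $M$ and $\delta_1=d^{-2^{-H-1}}=d^{-\alpha JD}$ be as in Lemmas E.3 and E.4. Note that $1/m\le d^{\alpha-1}\le\delta_1$. Conditioning on $\hat F$ and applying Lemma E.4 gives
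$$\mathrm{Var}\Big(\frac1m\sum_{i\in B_0}\hat F(s_{1,i})\Big)\le\frac{N_2(\hat F)^2}m+S(\hat F)\le2D\delta_1M^{2D}.$$
The weight of $U_{1,L}$ is at most $D^D$. Also, $M\le\Gamma^{2J}u^{J/2}$ and $8H\sqrt{2D}/\epsilon\le\Gamma^D$. The triangle inequality for standard deviations yields
$$\mathrm{sd}(\hat v)\le HD^D\sqrt{2D\delta_1}\,M^D\le\frac\epsilon8\big(\Gamma^8u\,d^{-\alpha}\big)^{JD/2}\le\frac\epsilon8.$$
Chebyshev's inequality proves the accuracy claim. By (7), $J\le\kappa\Gamma^2/256$, so the number of episodes is $(JD+1)m\le\kappa\Gamma^{11}d^{1-\alpha}$.

Now suppose that $d^\alpha<\Gamma^8$, so that $d\le\Gamma^8d^{1-\alpha}$. Lemma F.2 gives the same accuracy using
$$(JH+1)\lceil\kappa\rho^HD^4d\rceil\le\kappa^2\rho^H\Gamma^{15}d^{1-\alpha}$$
episodes.

Finally, for $\lambda=1/\ln(8H/\epsilon)$ and fixed $H,K,\kappa,\rho,\tau$, we have $D=O(\epsilon^{-1}\log^{2H}(2/\epsilon))$ and $J=O(\log(2/\epsilon))$. This gives the last claim. ∎

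## D Proof of Corollary 4.2

Take $H=\lceil(1-\gamma)^{-1}\ln\frac2{\epsilon(1-\gamma)}\rceil$. The $H$-step problem with rewards $\gamma^{h-1}R_h$ and initial law $\nu$ has optimal value within $\epsilon/2$ of $\mathbb E_\nu V^*$.

Apply Theorem 4.1 with accuracy $\epsilon/2$ and $\lambda=1/2$. Since $H=O(\log(2/\epsilon))$, the quantities $D$, $\rho^H$ and $1/\alpha$ are all at most polynomial in $1/\epsilon$. Hence $n=\mathrm{poly}(1/\epsilon)\,d^{1-\epsilon^C}$ independent episodes suffice.

Cut $n$ segments of $H$ transitions from the trajectory, discarding $O(\log(2n))$ steps before each. Given the earlier segments, each starting state is within $1/(30n)$ of $\nu$ in total variation. The segments can thus be coupled with independent episodes except with probability $1/30$. The total failure probability is at most $1/16+1/30<1/10$. ∎

## E Key Lemmas for Proving Theorem 4.1

**Lemma E.1** (Approximation). *In every MDP, $U_{h,\ell}$ takes values in $[0,1]$, and*
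$$\|X_{h,i}\|_\infty\le1,\qquad\|U_{h,\ell}-V_h^*/H\|_\infty\le2^{-\ell}.$$
*Moreover, (3) holds and $U_{1,L}$ has weight at most $D^D$.*

*Proof.* We prove all three parts by backward induction on $h$. The cases $h=H+1$ and $\ell=0$ are immediate.

*Accuracy.* Clearly $|X_{h,0}|\le1$. For $i\ge1$, the induction hypothesis gives $|X_{h,i}|\le\frac{2^i}3(2^{-i}+2^{-i+1})=1$. Thus $G_\ell$ is evaluated inside its cube, where it takes values in $[0,1]$. The corrections telescope:
$$\sum_{i=0}^{\ell+1}3\cdot2^{-i}X_{h,i}=r_h/H+P_hU_{h+1,\ell+1}.$$
The right side is within $2^{-\ell-1}$ of $(r_h+P_hV^*_{h+1})/H$. Maximizing and clipping do not increase this error. Replacing $g_\ell$ by $G_\ell$ adds at most $2^{-\ell-1}$.

*Degree.* Let $A=300K^2/\lambda^2$. We claim that $1+D_{h,\ell}\le A^{H+1-h}2^{(1+2\lambda)\ell}$. By (2), the induction hypothesis and $\sum_{j\ge0}2^{-\lambda j}\le2/\lambda$,
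$$D_{h,\ell}\le\frac{37K^2}\lambda A^{H-h}2^{(1+2\lambda)(\ell+1)}\sum_{i=0}^{\ell+1}2^{-\lambda(\ell+1-i)}\le\frac{296K^2}{\lambda^2}A^{H-h}2^{(1+2\lambda)\ell}.$$
This proves the claim. Inequality (3) follows because $2^L\le8H/\epsilon$.

*Weight.* We claim that $U_{h,\ell}$ has weight at most $D^{D_{h,\ell}}$ for $\ell\le L+h-1$. By induction, $X_{h,i}$ has weight at most $2^{L+H}D^{D_{h+1,i}}$. Weight is subadditive and submultiplicative. Lemma F.1 therefore bounds the weight of $U_{h,\ell}$ by
$$\prod_{i,a}\big(7\cdot2^{L+H}D^{D_{h+1,i}}\big)^{k_{\ell,i}}\le D^{D_{h,\ell}},$$
where the last step uses (2) and (7). ∎

**Lemma E.2** (Stability). *We have $\|\tilde U_{1,L}-U_{1,L}\|_2\le1/\Gamma$.*

*Proof.* Let $p_h=2D^{h-1}$ and $\eta=\tau p_{H+1}e^{-J/\kappa}$. The choice of $J$ gives $\eta\le\Gamma^{1-7H}\le\Gamma^{-5H-1}$. Define
$$e_h=\max_{\ell\le L+h-1}\|\tilde U_{h,\ell}-U_{h,\ell}\|_{p_h},$$
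so that $e_{H+1}=0$. Since $\tilde P_h$ is linear, the tilded expressions also satisfy recursion (1).

Fix $h$ and put $p=p_{h+1}$. For $1\le i\le L+h$, the function $f=U_{h+1,i}-U_{h+1,i-1}$ is bounded by one. By (4) and (6),
$$\|\tilde P_h\tilde f-P_hf\|_p\le(1+\eta)\|\tilde f-f\|_p+\eta\le4(e_{h+1}+\eta).$$
With (7), this gives $\|\tilde X_{h,i}-X_{h,i}\|_p\le D(e_{h+1}+\eta)$. The same bound holds for $i=0$ by (6). Let $\Delta(s)$ be the sum of $|\tilde X_{h,i}(s,a)-X_{h,i}(s,a)|$ over the at most $D$ variables of $G_\ell$. Then (4) gives
$$\|\Delta\|_p\le\rho D^2(e_{h+1}+\eta).$$

By Markov's inequality for polynomials, every partial derivative of $G_\ell$ of order $j$ is bounded by $D^{2j}$ on the cube. The unperturbed argument lies in the cube. The exact Taylor expansion at that point gives
$$|\tilde U_{h,\ell}-U_{h,\ell}|\le\sum_{j=1}^D\frac{(D^2\Delta)^j}{j!},$$
even if the perturbed argument lies outside the cube. Since $\|\Delta^j\|_{p_h}\le\|\Delta\|_p^j$ for $j\le D$, we obtain
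$$e_h\le\exp\big(\rho D^4(e_{h+1}+\eta)\big)-1.$$
Whenever the exponent is at most one, this implies $e_h+\eta\le\Gamma^5(e_{h+1}+\eta)$. By backward induction and the bound on $\eta$, the exponent is always at most one. Hence $e_1\le\Gamma^{5H}\eta\le1/\Gamma$. ∎

**Lemma E.3** (One backup). *Let $u=d/m\ge1$ and $M=2\sqrt\rho\,(8\tau D\sqrt u)^J$. Let $q$ be the output of BACKUP with target $y=f(s_{h+1})$, where $f$ is a bounded random function independent of the blocks. For every action $a$ and all $2\le p\le4D$,*
$$N_p(q(\cdot,a))\le MN_p(f),\qquad S(q(\cdot,a))\le M^2\big(S(f)+d^{-1/2}N_4(f)^2\big).$$
*For the target $y=R_h$, the same bounds hold with $N_p(f),N_4(f)$ replaced by $1$ and $S(f)$ by $0$.*

*Proof.* Drop the index $h$ and write $x=(s,a)$. Let $Y_p=N_p(f)$, or $Y_p=1$ for the reward target. Given $f$, the conditional mean of $y$ is $\phi(x)^\top\theta$ for some $\theta$. The errors $z_j=w_j-\theta$ satisfy
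$$z_j=(I-\Sigma)z_{j-1}+\xi_j,$$
where $\xi_j$ is centered given $f$ and the earlier blocks. Furthermore,
$$\mathbb E\xi_j\xi_j^\top\preceq\Xi_j:=\frac1m\int\phi\phi^\top\zeta_j\,d\mu,\qquad\zeta_j(x)=\mathbb E\big[(y-\phi(x)^\top w_{j-1})^2\,\big|\,x\big].$$
The last expectation is over $f$, the earlier blocks and a fresh transition from $x$. Put $a_j=N_p(\phi^\top z_j)$. Since $\zeta_j(x)\le\mathbb E[y^2|x]+[\phi^\top z_{j-1}](x)^2$, conditional Jensen gives
$$a_0\le Y_p,\qquad\|\zeta_j\|_{p/2}^{1/2}\le Y_p+a_{j-1}.\tag{10}$$

*Magnitude.* Let $T$ be the integral operator on $\mu$ with kernel $(\phi(x)^\top\phi(x'))^2$. This kernel is symmetric and nonnegative, and its row integrals are $\phi(x)^\top\Sigma\phi(x)\le d$. By Schur's test, $T$ has norm at most $d$ on every $L^r$ with $r\ge1$. As $[\phi^\top\xi_j]^2\le T\zeta_j/m$, we get
$$N_p(\phi^\top\xi_j)\le\sqrt u\,(Y_p+a_{j-1}).$$

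Next, let $G$ be a centered Gaussian vector with covariance $\mathbb Ez_{j-1}z_{j-1}^\top$. For every matrix $B$,
$$\mathbb E\|\phi^\top BG\|_p^p=\mathbb E|N(0,1)|^p\cdot N_p(\phi^\top Bz_{j-1})^p.$$
Applying (5) to $G$ therefore gives $N_p(\phi^\top(I-\Sigma)z_{j-1})\le\tau p\,a_{j-1}$. With $b_p=2\tau p\sqrt u$, the two bounds yield
$$Y_p+a_j\le b_p(Y_p+a_{j-1})\le2b_p^jY_p.\tag{11}$$
Thus $N_p(q)\le a_0+a_J\le2b_p^JY_p$. The first claim follows from (4).

*Covariance.* For a random vector $w$, we have $S(\phi^\top w)=\|\Sigma^{1/2}\mathrm{Cov}(w)\Sigma^{1/2}\|_F$. The terms in
$$w_J=(I-(I-\Sigma)^J)\theta+\sum_{j=1}^J(I-\Sigma)^{J-j}\xi_j$$
are uncorrelated, and their matrix coefficients are contractions that commute with $\Sigma$. Hence
$$S(q)\le S(\phi^\top\theta)+\sum_{j=1}^J\|\Xi_j\|_F.$$
The covariance kernel of $\phi^\top\theta=Pf$ is $(P\otimes P)c_f$, so Jensen's inequality gives $S(\phi^\top\theta)\le S(f)$. For the reward target this term is zero. By (10) and (11) with $p=4$,
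$$\|\Xi_j\|_F=\frac1m\langle\zeta_j,T\zeta_j\rangle^{1/2}\le\frac{\sqrt d}m\|\zeta_j\|_2\le4u\,d^{-1/2}b_4^{2j-2}Y_4^2.$$
Since $b_4^2\ge64u$, the sum over $j$ is at most $d^{-1/2}b_4^{2J}Y_4^2$. Finally, fixing the action in both arguments gives $S(q(\cdot,a))\le\rho S(q)$. ∎

**Lemma E.4** (Monomials). *Let $\delta_h=d^{-2^{h-H-2}}$. If $F$ is a monomial of step $h$ and size $\sigma\le D$, then*
$$N_p(\hat F)\le M^\sigma\quad\text{for }p\ge2,\ p\sigma\le4D,\qquad\qquad S(\hat F)\le\sigma\delta_hM^{2\sigma}.$$

*Proof.* The empty monomial is immediate. Otherwise, use backward induction on $h$. Write $\hat F=\prod_if_i$, where the factors are independent and have sizes $\sigma_i$ that sum to $\sigma$. Lemma E.3, the induction hypothesis and $d^{-1/2}\le\delta_{h+1}$ give
$$N_p(f_i)\le M^{\sigma_i}\quad(p\ge2,\ p\sigma_i\le4D),\qquad S(f_i)\le\sigma_i\delta_{h+1}M^{2\sigma_i}.$$
By independence, $[\hat F]=\prod_i[f_i]$. Hölder's inequality with exponents $p\sigma/\sigma_i$ proves the first claim. The same argument applies to every subproduct.

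Independence also gives
$$c_{\hat F}(s,s')=\prod_i\mathbb E[f_i(s)f_i(s')]-\prod_i\mathbb Ef_i(s)\,\mathbb Ef_i(s').$$
Exchanging the factors one at a time, we obtain
$$|c_{\hat F}(s,s')|\le\sum_i|c_{f_i}(s,s')|\prod_{j\ne i}[f_j](s)[f_j](s').$$
Hölder's inequality now gives
$$\|c_{\hat F}\|_{4/3}\le\sum_iS(f_i)\,N_4\Big(\prod_{j\ne i}f_j\Big)^2\le\sigma\delta_{h+1}M^{2\sigma}.$$
We also have $\|c_{\hat F}\|_4\le N_4(\hat F)^2\le M^{2\sigma}$. The second claim follows from $\|c_{\hat F}\|_2^2\le\|c_{\hat F}\|_{4/3}\|c_{\hat F}\|_4$ and $\delta_h=\sqrt{\delta_{h+1}}$. ∎

## F Other Supporting Lemmas for Proving Theorem 4.1

**Lemma F.1.** *There is a polynomial $G_\ell$ of degree at most $k_{\ell,i}$ in $x_{i,a}$ such that $0\le G_\ell\le1$ and $|G_\ell-g_\ell|\le2^{-\ell-1}$ on the cube. The absolute values of its coefficients sum to at most $\prod_{i,a}7^{k_{\ell,i}}$.*

*Proof.* Apply Jackson's operator to $g_\ell$ in each coordinate. Each operator preserves the range $[0,1]$ and is a contraction in the uniform norm, so the errors add. Since $g_\ell$ is $3\cdot2^{-i}$-Lipschitz in $x_{i,a}$, the total error is at most
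$$\sum_{i,a}\frac{18\cdot2^{-i}}{k_{\ell,i}}\le\frac\lambda2\,2^{-\ell-1}\sum_{j\ge0}2^{-\lambda j}\le2^{-\ell-1}.$$

Expand $G_\ell$ in products of Chebyshev polynomials. A coefficient with $b$ nonzero indices has absolute value at most $2^b$. By the three-term recurrence, the absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. A coordinate of degree $k$ thus contributes a factor of at most $1+2\sum_{j=1}^k3^j\le7^k$. ∎

**Lemma F.2** (Fitted value iteration). *Use $JH+1$ disjoint blocks of $m=\lceil\kappa\rho^HD^4d\rceil$ episodes, and set $f_{H+1}=0$. For $h=H,\dots,1$, let $q_h$ be the output of BACKUP on fresh blocks with target $R_h/H+f_{h+1}(s_{h+1})$, and let $f_h=\mathrm{clip}_{[0,1]}\max_aq_h(\cdot,a)$. Let $\hat v$ be the average of $Hf_1(s_1)$ over the remaining block. Then $|\hat v-v^*|\le\epsilon$ with probability at least $15/16$.*

*Proof.* Every target lies in $[0,2]$. With $z_j$ as in Lemma E.3, the quantity $\beta_j=\mathbb E\|\phi_h^\top z_j\|_2^2$ satisfies $\beta_0\le4$ and
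$$\beta_j\le(1-1/\kappa)\beta_{j-1}+\frac dm(4+\beta_{j-1}).$$
Since $d/m\le1/(2\kappa)$, we obtain
$$\beta_J\le4e^{-J/(2\kappa)}+8\kappa d/m\le\beta:=12\rho^{-H}D^{-4}.$$
Let $E_h=(\mathbb E\|f_h-V_h^*/H\|_2^2)^{1/2}$. Bounding the squared error of a maximum by the sum of squared errors over actions gives $E_h\le\sqrt\rho\,(E_{h+1}+\sqrt\beta)$. Hence $E_1\le\sqrt{12}\,H/D^2$. By (7), the root mean square error of $\hat v$ is at most $H(E_1+m^{-1/2})\le\epsilon/4$. The probability of an error larger than $\epsilon$ is therefore at most $1/16$. ∎

## G Proof of Theorem 5.1

Throughout, $c$, $C$ and their subscripted versions are positive absolute constants.

### Part (a)

**Two scalar laws.** For every even $k\ge2$, there are two laws on $[-1,1]$ whose moments agree up to order $k$ and whose values of $\mathbb E|u|$ differ by at least $c_1/k$, where $c_1\le1$ [14, 3].

Let $d'=d-1$ and let $\theta\in\mathbb R^{d'}$ be a unit vector. Draw $g\sim N(0,I-\theta\theta^\top)$ and set $\bar g=g\mathbf 1\{\|g\|^2\le2d\}$. Then $\bar g\ne g$ with probability at most $e^{-cd}$. By symmetry, $\bar g$ has covariance $\beta(I-\theta\theta^\top)$, where $\beta$ does not depend on $\theta$, and $\beta\in[1/2,1]$ for $d\ge C$.

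Apply the following operations to both scalar laws:

1. Convolve with the uniform law on $[-c_1/(4k),c_1/(4k)]$.
2. Mix in equal parts with the uniform law on $[-1,1]$.
3. Rescale so that the common second moment is $\beta$. The scale factor lies in $[1/3,3]$.

The resulting densities $f_0,f_1$ are supported on $[-6,6]$ and bounded by $Ck$. Their moments agree up to order $k$, and their values of $\mathbb E|u|$ differ by at least $c_1/(12k)$.

**The instances.** We hide these laws along the direction $\theta$, as in [4]. In instance $(b,\theta)$, the state is $s=u\theta+\bar g$, with $u\sim f_b$ independent of $g$. The state space is the support of this law. Draw $y\in\{\pm1\}$ with $\mathbb E[y|s]=u/6$. Action $a\in\{\pm1\}$ has reward $(1+ay)/2$ and feature $\phi(s,a)=(\sqrt\beta,as)/2$.

The mean reward $1/2+a\theta^\top s/12$ is linear in $\phi$. For $d\ge C$ we have $\|\phi\|^2\le d$. Under uniform actions, $\Sigma=\beta I/4$, and $\phi$ is sub-Gaussian with an absolute constant. Thus Assumptions 2.1–2.3 hold.

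We have $v^*=1/2+\mathbb E|u|/12$. Choose an even $k=\Theta(1/\epsilon)$ for which the two values of $v^*$ differ by more than $2\epsilon$. Either action reveals exactly $(s,y)$, so adaptivity is irrelevant. With $\theta$ uniform on the sphere, it suffices to show that the laws of the data for $b=0$ and $b=1$ have total variation distance less than $4/5$. For $n\le d$ and $d\ge C$, replacing $\bar g$ by $g$ changes each law by at most $1/20$. We make this replacement.

**One observation.** Let $Q=N(0,I)\otimes\mathrm{Unif}\{\pm1\}$, and let $\varphi$ be the standard normal density. The density of an observation relative to $Q$ is
$$\ell_{b,\theta}(s,y)=\frac{f_b(u)}{\varphi(u)}\Big(1+\frac{yu}6\Big),\qquad u=\theta^\top s.$$
It is bounded by $\Lambda=Ck$. Put $\Delta_\theta=\ell_{1,\theta}-\ell_{0,\theta}$. For each $y$, this function of $u$ is orthogonal in $L^2(\varphi)$ to all polynomials of degree less than $k$. Its Hermite expansion therefore gives
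$$\Big|\int\Delta_\theta\Delta_{\theta'}\,dQ\Big|\le\Lambda^2|\theta^\top\theta'|^k.\tag{12}$$

**Changing one observation at a time.** Let $\mathcal M_j$ be the law of the data when $\theta$ is uniform, the first $j$ observations use $b=1$, and the rest use $b=0$. Let $Z$ denote all observations except the $j$-th. The pair $(\theta,Z)$ has the same law in the experiments defining $\mathcal M_j$ and $\mathcal M_{j-1}$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $Z$. By Cauchy–Schwarz and (12),
$$\mathrm{TV}(\mathcal M_j,\mathcal M_{j-1})=\frac12\,\mathbb E\int\big|\mathbb E[\Delta_\theta|Z]\big|\,dQ\le\Lambda\big(\mathbb E|\theta^\top\theta'|^k\big)^{1/2}.$$

Consider the reference law in which $Z\sim Q^{n-1}$, the vector $\theta'$ is drawn from the same conditional law given $Z$, and $\theta$ is independent and uniform. The law of $(\theta,Z,\theta')$ has density at most $\Lambda^n$ relative to it. The standard bound on spherical caps then gives
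$$\mathbb P(|\theta^\top\theta'|>x)\le2\Lambda^ne^{-d'x^2/2}.$$
Hence $d'(\theta^\top\theta')^2/2$ is stochastically dominated by $\ln(2\Lambda^n)$ plus a standard exponential variable. By Minkowski's inequality,
$$\mathbb E|\theta^\top\theta'|^k\le\Big(\frac{2\ln(2\Lambda^n)+k}{d'}\Big)^{k/2}\le\Big(\frac{Cnk}d\Big)^{k/2}.$$
Summing over $j$ gives
$$\mathrm{TV}(\mathcal M_0,\mathcal M_n)\le Cnk\,(Cnk/d)^{k/4}.$$
This is at most $1/10$ when $n\le c_2d^{1-4/k}/k$ and $c_2$ is small enough. Since $k=\Theta(1/\epsilon)$, part (a) follows.

### Part (b)

Let $N=K^H$ and $M=\lfloor d/N\rfloor$. An episode starts at the root of one of $M$ complete $K$-ary trees, chosen uniformly. The state records the tree and the actions taken so far. There are $d_h=MK^h$ state-action pairs at step $h$, and their features are the standard basis vectors multiplied by $\sqrt{d_h}$. Under uniform actions, $\Sigma_h=I$.

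Tree $i$ has a vector $z_i\in\{0,1\}^N$ of terminal rewards, indexed by action sequences. All other rewards are zero. Thus
$$v^*=\frac1M\sum_{i=1}^M\mathrm{OR}(z_i).$$

A polynomial that approximates $\mathrm{OR}$ on $N$ bits within $1/3$ has degree greater than $k=\lfloor c\sqrt N\rfloor$ [15]. By linear programming duality [2], there are two laws on $\{0,1\}^N$ with the same marginals on every set of at most $k$ coordinates, under which the means of $\mathrm{OR}$ differ by at least $2/3$. Draw all $z_i$ independently from one of these two laws.

For $M\ge720$, Chebyshev's inequality puts $v^*$ within $1/12$ of its mean with probability at least $0.95$. Since $1/5+1/12<1/3$, a $\frac15$-accurate estimator identifies the law with probability at least $0.85$. The two transcript distributions must therefore have total variation distance at least $0.7$.

Now condition on the sequence of initial trees. If no tree occurs more than $k$ times, the probability of any transcript involves at most $k$ coordinates of each $z_i$. It is then the same under both laws, even when the actions are adaptive. The total variation distance is thus at most the probability that some tree occurs $k+1$ times, which is at most $n^{k+1}/M^k$. This is at most $1/10$ when $n\le M^{1-1/(k+1)}/10$. Since $k+1\ge cK^{H/2}$, part (b) follows. ∎
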